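# A Short Proof of the Integer Rounding Theorem for Node-Packing

Claude

*Autonomous unpublished manuscript*

## Abstract

Tipnis and Trotter studied the program $\max\{1\cdot x: Ax\le w,\ x\ge 0,\ x\text{ integral}\}$, where $A$ is the edge-node incidence matrix of a graph. They proved that it differs from its linear relaxation by less than one, for every subgraph of $G$ and every nonnegative integral $w$, exactly when $G$ contains neither two node-disjoint odd cycles nor an even subdivision of $K_4$. We give a short proof that needs no structure theory of $\alpha$-critical graphs. The subdivision of $K_4$ is found directly, as an odd cycle together with three paths of one alternating tree. The only combinatorial result assumed is Hall's theorem.

## 1. Introduction

All graphs $G=(V,E)$ below are finite, undirected and without loops; parallel edges are permitted. A set of pairwise nonadjacent nodes is *stable*, and $\alpha(G)$ is the maximum size of such a set. For $X\subseteq V$, let $N(X)$ be the set of nodes having a neighbor in $X$. Given the edge-node incidence matrix $A$ of $G$ and a nonnegative integral vector $w$ indexed by $E$, put

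$$\alpha_w(G)=\max\{1\cdot x: Ax\le w,\ x\ge0,\ x\text{ integral}\},$$
$$\bar\alpha_w(G)=\max\{1\cdot x: Ax\le w,\ x\ge0\}.$$

An isolated node makes both values infinite, and their difference is then taken to be zero.

An *even subdivision* of $K_4$ arises by inserting an even number of nodes, possibly none, into each edge, so that the six edges become paths of odd length. Call a graph *forbidden* if it is an even subdivision of $K_4$ or the union of two node-disjoint odd cycles. Tipnis and Trotter [1988] showed that $G$ has no forbidden subgraph if and only if $\bar\alpha_w(H)-\alpha_w(H)<1$ for every subgraph $H$ and every nonnegative integral $w$.

Their proof reduces the problem to *$\alpha$-critical* graphs, in which deleting any edge raises $\alpha$. It then quotes the degree bound of Hajnal [1965] and the classification by Andrásfai [1967] of the connected $\alpha$-critical graphs with $|V|=2\alpha+2$. One can instead use the theorem of Sewell and Trotter [1993] on subdivisions of $K_4$ in $\alpha$-critical graphs. The shortest proof of it that we know, by Fiorini and Joret [2009], needs a quoted lemma on contracting nodes of degree two, a strengthened induction hypothesis, and two different modifications of the graph. A third route is the excluded subgraph characterization of graphs with a perfect matching and $\alpha=|V|/2$, which Lovász [1983] obtained from ear-decompositions.

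The rounding theorem needs only a weak consequence of this theory, stated as Lemma 2 below. Our contribution is a direct proof of that lemma, given in Section 2. It uses no upper bound on degrees, no contraction and no ear-decomposition, and its induction only deletes nodes and edges. In Section 3 we deduce the full theorem by rounding a single optimum of the linear program.

## 2. Graphs with Perfect Matchings

By the theorem of Hall [1935], a finite family of finite sets has distinct representatives if, for every $j$, any $j$ of its members together contain at least $j$ elements. We need the following consequence, due to Tutte [1953].

**Lemma 1 (Tutte):** If $|N(X)|\ge|X|$ for every stable set $X$ of $G$, then some node-disjoint edges and odd cycles of $G$ cover all its nodes.

**Proof:** Given any $Y\subseteq V$, let $X$ consist of the nodes of $Y$ with no neighbor in $Y$. Then $X$ is stable, and $N(Y)$ contains the disjoint sets $Y\setminus X$ and $N(X)$. Hence $|N(Y)|\ge|Y|$. Hall's theorem now gives a permutation of $V$ that sends each node to a neighbor. Its orbits of odd size yield odd cycles, and its orbits of even size split into edges. $\square$

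The tools in the next proof are classical. Alternating trees are used as in Edmonds [1965], and Deming [1979] and Sterboul [1979] applied alternating paths to deciding whether $\alpha=|V|/2$ in a graph with a perfect matching. Removing a stable set with its neighbors goes back to Nemhauser and Trotter [1975], and condition (1) below describes the 2-bicritical graphs of Pulleyblank [1979]. Deleting a node, and examining the stable set created by deleting an edge, are standard devices for $\alpha$-critical graphs (see Lovász and Plummer [1986], Chapter 12). A cover by one odd cycle and a matching also appears in Dong and Luo [2025], who rely on Andrásfai's theorem to obtain subdivisions of $K_4$.

**Lemma 2:** If $G$ has $2k$ nodes, a perfect matching and no forbidden subgraph, then $G$ has a stable set of size $k$.

**Proof:** Let $G$ be a counterexample with as few edges as possible. Then

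$$|N(X)|>|X|\quad\text{for every nonempty stable set }X. \tag{1}$$

For otherwise the perfect matching pairs $X$ with $N(X)$. By minimality, $G-(X\cup N(X))$ then has a stable set of size $k-|X|$, to which we could add $X$.

By (1), all degrees are at least two. Some node $v$ has degree at least three, since otherwise $G$ would consist of disjoint cycles, all even because of the perfect matching, and would have a stable set of size $k$. Again by (1), Lemma 1 applies to $G-v$. This graph has odd order and no two disjoint odd cycles, so its nodes are partitioned by one odd cycle $C$ and a matching $M$.

*The tree.* Grow a tree $T$ from the root $v$, which we call *even*. As long as an even node $r$ has a neighbor $u$ outside $T$, add the edge $ru$ and call $u$ *odd*; if $u$ is not on $C$, also add the edge $uu'$ of $M$ and call $u'$ *even*. Note that any node of $C$ in $T$ is an odd leaf.

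The final set $R$ of even nodes is stable, since an edge within $R$ would close an odd cycle disjoint from $C$. Thus $N(R)$ is the set of odd nodes. Only $|R|-1$ of these lie off $C$, so $T$ reaches $C$ by (1). We use the following fact twice.

> (2) Let $P$ be a path of $T$ from $v$ to $C$, and let $e$ be an edge of $G$ in none of $P$, $M$ and $C$. Then $G-e$ has a stable set $S$ that contains both ends of $e$, contains $(|C|-1)/2$ nodes of $C$, and contains no odd node whose tree path from $v$ avoids $e$.

To prove (2), let $z$ be the last node of $P$. Exchanging matching and nonmatching edges along $P$, and adding a perfect matching of the path $C-z$, turns $M$ into a perfect matching of $G-e$. By minimality, $G-e$ has a stable set $S$ of size $k$. It contains both ends of $e$, because it is not stable in $G$. Since $k=1+|M|+(|C|-1)/2$, it must contain $v$, one end of each edge of $M$, and $(|C|-1)/2$ nodes of $C$. So the nodes of any tree path from $v$ that avoids $e$ are alternately in and out of $S$. This proves (2).

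*Three paths.* Every edge $e$ at an even node belongs to $T$. Otherwise $e$ lies in none of $T$, $M$ and $C$, and by (2) its odd end would be both in and out of $S$. Consequently $v$ has degree at least three in $T$, and no even node is a leaf. An odd node off $C$ is not a leaf either, so all leaves lie on $C$. Three branches of $T$ at $v$ therefore give paths $P_1,P_2,P_3$ of odd length that share only $v$ and meet $C$ only in their last nodes $z_1,z_2,z_3$.

*Parity.* These nodes cut $C$ into three arcs. If all three have odd length, then $C\cup P_1\cup P_2\cup P_3$ is an even subdivision of $K_4$, which is excluded. Hence two arcs have even length, say those meeting at $z_2$. Apply (2) with $P=P_1$ and with $e$ the last edge of $P_2$. Then $z_2\in S$ and $z_1,z_3\notin S$. But the $(|C|-1)/2$ nodes of $S$ on $C$ meet all edges of $C$ except one. So along at least one of the two even arcs, the nodes are alternately in and out of $S$. Starting from $z_2$, we find that $z_1$ or $z_3$ is in $S$, a contradiction. $\square$

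## 3. "Near-König" Graphs

Like Tipnis and Trotter, we pass from weights to stable sets through a half-integral optimum. The next lemma is well known (see Nemhauser and Trotter [1974]), and we include its proof. An edge $e=uv$ is *tight* for $x$ if $x_u+x_v=w_e$.

**Lemma 3:** If $w$ is integral and $x$ is an extreme point of $\{x: Ax\le w,\ x\ge0\}$, then $2x$ is integral.

**Proof:** Let $d_v=1$ if the fractional part of $x_v$ lies in $(0,\frac12)$, let $d_v=-1$ if it lies in $(\frac12,1)$, and let $d_v=0$ otherwise. Then $d_u+d_v=0$ on each tight edge $uv$, and $d_v=0$ whenever $x_v=0$. Thus $x\pm\varepsilon d$ are both feasible for small $\varepsilon>0$, which forces $d=0$. $\square$

**Theorem 1 (Tipnis and Trotter):** For any graph $G$, the following are equivalent:

(a) $\bar\alpha_w(H)-\alpha_w(H)<1$ for every subgraph $H$ of $G$ and every nonnegative integral $w$;

(b) $G$ contains neither two node-disjoint odd cycles nor an even subdivision of $K_4$.

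**Proof:** Assume (b), and fix $H$ and $w$. We may suppose that $H$ has no isolated node, so that $\bar\alpha_w(H)$ is attained at an extreme point $x$. Let $U$ be the set of nodes where $x$ is not an integer; by Lemma 3, its fractional part there is $\frac12$. Let $J$ be the graph with node set $U$ formed by the tight edges within $U$. As $w$ is integral, every tight edge that meets $U$ belongs to $J$.

Let $X$ be stable in $J$. Raising $x$ by a small $\varepsilon>0$ on $X$ and lowering it by $\varepsilon$ on $N_J(X)$ preserves feasibility. Optimality therefore gives $|N_J(X)|\ge|X|$. By Lemma 1 and (b), $U$ is covered by node-disjoint edges and at most one odd cycle of $J$. Deleting one node of that cycle, if there is one, leaves a graph with a perfect matching. By Lemma 2, $J$ has a stable set $S$ of size $\lfloor|U|/2\rfloor$.

Obtain $y\ge 0$ by rounding $x$ up on $S$ and down elsewhere. For each edge $e=uv$ of $H$,

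$$y_u+y_v\le x_u+x_v+1\le w_e+1.$$

Equality throughout would make $e$ a tight edge with both ends in $S$, which is impossible. Since $y$ and $w$ are integral, $y_u+y_v\le w_e$. Hence

$$\alpha_w(H)\ge 1\cdot y=1\cdot x+|S|-|U|/2\ge\bar\alpha_w(H)-\tfrac12,$$

and (a) follows.

Conversely, let $H$ be a forbidden subgraph with $n$ nodes, and take $w=1$. Then $\alpha_w(H)=\alpha(H)$, while the vector with all entries $\frac12$ shows that $\bar\alpha_w(H)\ge n/2$. To refute (a), it suffices to show that $\alpha(H)\le n/2-1$. This is clear for two disjoint odd cycles. In an even subdivision of $K_4$, consider a stable set containing $t$ of the four nodes of degree three. It contains at most half the inner nodes of each of the six paths, and at least one fewer than half when it contains both ends of the path. Its size is therefore at most

$$t+\frac{n-4}{2}-\binom t2\le\frac n2-1. \qquad\square$$

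The round-up property noted by Tipnis and Trotter for graphs satisfying (b) follows in the same way. Take an optimal extreme point $x$ for $\min\{1\cdot x: Ax\ge w,\ x\ge0\}$, reverse the signs of the perturbation on $X$ and $N_J(X)$, and round down on $S$ and up elsewhere. The result is an integral feasible solution of value at most $1\cdot x+\frac12$.
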